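# A Short Proof of Exact Solution of Overdetermined Linear Equations with Errors by $L_1$ Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the $L_1$ norm of the residual can give the exact solution of an overdetermined system $Ax\approx b$ even when some equations are wrong. Rosen, Park, Glick and Zhang proved that it does so for a full rank $(m\times n)$ matrix with $k$ errors of $\pm1$, provided that $n$ divides $m$ and $(m-n)/n\ge 2k/\sigma$. Here $\sigma>0$ is a lower bound on the singular values of square blocks of $AB^{-1}$, and $B$ is the best-fitting basis among those that contain an error. We give a short, self-contained proof which uses no linear programming. It shows that the longest minimizer of the problem, centered at the correct solution, is zero. The proof gives uniqueness at once, needs a slightly weaker inequality, and covers errors of unequal size. Under the same hypotheses it also gives an error bound when noise is added to every element of $b$.

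**Keywords:** overdetermined linear systems, 1-norm, outliers, exact recovery, basic solutions

## 1. Introduction

The resistance of $L_1$ approximation to outliers is a classical subject [2, 3, 9]. We consider the system

$$Ax\approx b, \tag{1}$$

where $A$ is a real $(m\times n)$ matrix of rank $n<m$. A correct vector $x_c$ satisfies all but $k$ of the equations, and it is estimated by a solution $x^*$ of

$$\min_x\|Ax-b\|_1. \tag{2}$$

Rosen, Park, Glick and Zhang [10, Theorem 2.1] determined a number of equations that suffices for $x^*=x_c$. When $n$ divides $m$ and the errors are $\pm1$, their condition is

$$\frac{m-n}{n}\ge\frac{2k}{\sigma}. \tag{3}$$

The number $\sigma$ is a singular value bound taken relative to one optimally chosen basis, and is defined in §2.1.

Their proof has three stages. First, (2) is converted to a linear program with $m+n$ variables and $2m$ constraints, and the existence of a basic optimal solution is taken from linear programming theory. Next, the problem is rewritten as a minimization over bases, which yields an intermediate sufficient condition. Finally, that condition is checked by estimating the nonbasic part of the residual.

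In §2.1 we replace the first two stages by a single extremal choice, that of a minimizer farthest from $x_c$. The third stage becomes one application of the triangle inequality to the whole residual. No theorem about linear programs or polyhedra is used, and uniqueness needs no separate argument.

The ingredients are familiar, and the contribution lies in their arrangement. The blockwise singular value estimate is that of [10]. Perturbing an $L_1$ fit while keeping its zero residuals fixed is the classical way to prove its interpolation property; see [3], and also the proof of [1, Theorem 4]. Taking a farthest point is a standard way to find an extreme point. In §2.2 the same argument is applied to noisy data, and §3 tests the hypotheses on three examples.

Exact recovery by (2) has also been studied through breakdown points [5, 7, 8], restricted isometries [4], and subgradient conditions [1]. The usual short proof of recovery, as in [6], starts from the null space condition

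$$\sum_{i\in T}|(Ah)_i|<\sum_{i\notin T}|(Ah)_i|\quad\text{for all }h\ne0, \tag{4}$$

where $T$ is the set of wrong equations. This route cannot give the theorem of [10], because its hypotheses do not imply (4), as shown in §3. We know of no earlier proof of that theorem other than the one in [10].

## 2. Conditions for exact solution

### 2.1. A sufficient condition

Put $d=b-Ax_c$ and $w=x-x_c$. The vector $d$ accounts for errors in both $A$ and $b$: if $A=A_c+E$ and $b=A_cx_c+d_e$, then $d=d_e-Ex_c$. The objective in (2) becomes

$$f(w)=\|Aw-d\|_1, \tag{5}$$

and we wish to show that $w=0$ is its only minimizer.

A *basis* is a nonsingular matrix $G$ formed from $n$ rows of $A$. We write $d_G$ for the corresponding elements of $d$, and call $G^{-1}d_G$ a *basic point*. This point is nonzero exactly when $d_G\ne0$. Any nonzero row belongs to some basis. So if no basic point is nonzero, then $f(w)=\|Aw\|_1+\|d\|_1$ and there is nothing to prove.

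Otherwise, as in [10, (17)], let $B$ be any one basis for which

$$v=B^{-1}d_B\quad\text{minimizes } f \text{ among the nonzero basic points.} \tag{6}$$

Let $m=(q+1)n$, and divide the rows outside $B$ into $(n\times n)$ blocks $A_1,\dots,A_q$. Assume that every $C_j=A_jB^{-1}$ has smallest singular value at least $\sigma>0$, that is,

$$\|C_jz\|_2\ge\sigma\|z\|_2,\qquad z\in\mathbf R^n,\quad j=1,\dots,q. \tag{7}$$

Let $\delta_{\min}$ be the smallest absolute value of a nonzero element of $d$.

**Theorem 2.1.** *Assume (6) and (7). If*

$$(1+q\sigma)\,\delta_{\min}>2\|d\|_1, \tag{8}$$

*then $x_c$ is the unique solution of (2). In particular, this holds if $d$ has $k$ nonzero elements, each $\pm1$, and (3) is satisfied.*

**Proof:** Since $A$ has rank $n$, $f(w)\to\infty$ as $\|w\|_2\to\infty$, so the minimizers of $f$ form a nonempty compact set. Let $u$ be one of greatest Euclidean length. It suffices to show that $u=0$.

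Put $r=Au-d$. The rows with $r_i=0$ have rank $n$. Otherwise some $h\ne0$ is orthogonal to all of them, and we can scale $h$ so that $|(Ah)_i|\le|r_i|$ for every $i$. Then

$$f(u+h)+f(u-h)=\sum_i\bigl(|r_i+(Ah)_i|+|r_i-(Ah)_i|\bigr)=2f(u). \tag{9}$$

So both $u\pm h$ are minimizers, and one of them is longer than $u$, which is impossible. Thus $u$ is a basic point.

If $u\ne0$, then (6) gives $f(v)\le f(u)\le f(0)=\|d\|_1$, so that

$$\|Av\|_1\le f(v)+\|d\|_1\le2\|d\|_1.$$

But $\|d_B\|_2\ge\delta_{\min}$ and $\|\cdot\|_1\ge\|\cdot\|_2$, so by (7)

$$\|Av\|_1=\|d_B\|_1+\sum_{j=1}^q\|C_jd_B\|_1\ge(1+q\sigma)\,\delta_{\min}. \tag{10}$$

These two bounds contradict (8). □

For errors of $\pm1$, condition (8) reads $q\sigma>2k-1$, whereas (3) reads $q\sigma\ge2k$. The theorem therefore contains Theorem 2.1 of [10]. It also contains the extension stated there for $k$ errors of size between $\delta_{\min}$ and $\delta_{\max}$, in which $\sigma$ in (3) is replaced by $\sigma\delta_{\min}/\delta_{\max}$. That condition gives $q\sigma\delta_{\min}\ge2k\delta_{\max}\ge2\|d\|_1$, and hence (8).

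### 2.2. Additional errors in all of the data

Now let $b=Ax_c+d+\epsilon$, where $d$ holds the outliers and $\epsilon\in\mathbf R^m$ is arbitrary. The function $f$ and the quantities $B$, $v$, $\sigma$ and $\delta_{\min}$ are still defined from $A$ and $d$ alone. Put

$$\theta=\frac{2\|d\|_1}{(1+q\sigma)\,\delta_{\min}},$$

so that (8) says $\theta<1$.

**Theorem 2.2.** *Assume (6), (7) and (8). Then every solution $x^*$ of (2) satisfies*

$$\|A(x^*-x_c)\|_1\le\frac{2\|\epsilon\|_1}{1-\theta}. \tag{11}$$

**Proof:** Let $g(w)=f(w)-(1-\theta)\|Aw\|_1$. Since $\|Aw\|_1\le f(w)+\|d\|_1$, we have

$$g(w)\ge\theta f(w)-(1-\theta)\|d\|_1. \tag{12}$$

As $\theta>0$, the function $g$ tends to infinity with $\|w\|_2$ and has a longest minimizer $u$. For $h$ as in the preceding proof, (9) and the convexity of the norm give $g(u+h)+g(u-h)\le2g(u)$. So, as before, $u$ is a basic point.

If $u=0$, then $g(u)=\|d\|_1$. If $u\ne0$, then (6) and (10) give

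$$f(u)\ge f(v)\ge\|Av\|_1-\|d\|_1\ge(2/\theta-1)\|d\|_1,$$

and (12) gives $g(u)\ge\|d\|_1$. In either case

$$f(w)\ge\|d\|_1+(1-\theta)\|Aw\|_1\quad\text{for all }w. \tag{13}$$

The vector $w^*=x^*-x_c$ minimizes $\|Aw-d-\epsilon\|_1$. Comparing it with $w=0$ gives

$$f(w^*)\le\|d+\epsilon\|_1+\|\epsilon\|_1\le\|d\|_1+2\|\epsilon\|_1.$$

Together with (13), this proves (11). □

Flores and Briceño-Arias [6, Lemma 3.3 and Theorem 3.4] derive a bound of this form from a growth inequality like (13), assuming (4) for all sets $T$ of a given size. A different estimate, for sufficiently small noise, is given in [10, §2.2].

## 3. Verification of the hypotheses on examples

We first show that the constant 2 in (8) cannot be lowered, and that the inequality must be strict. Let $A$ consist of $2k$ copies of the $(n\times n)$ identity $I$. Let $d$ equal 1 in the first row of $k$ of the copies, and 0 elsewhere. The only nonzero basic point is the first unit vector $e_1$. We may take $B=I$, $\sigma=1$ and $q=2k-1$, and the two sides of (8) are then equal. Since $f(e_1)=k=f(0)$, the vector $x_c$ is not the unique solution.

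Next, the choice (6) cannot be replaced by an arbitrary basis containing an error. Let

$$A=(1,1,1,1,5)^T,\qquad d=(1,0,0,0,1)^T.$$

With the first row as basis we would have $\sigma=1$, $q=4$ and $k=2$, which satisfy (3). However, $f(1/5)=7/5<2=f(0)$.

Finally, the hypotheses of [10] do not imply (4). Take $n=2$. Let $A$ consist of one copy of $I$ with errors $(1,0)^T$, fourteen copies of $I$ without errors, and four copies of

$$H=\begin{pmatrix}3/4&2\\3/4&-2\end{pmatrix},$$

each with errors $(1,1)^T$. Then $k=9$, $q=18$, and

$$f(w)=|w_1-1|+14|w_1|+15|w_2|+4\left|\tfrac34w_1+2w_2-1\right|+4\left|\tfrac34w_1-2w_2-1\right|.$$

The nonzero basic points are listed in Table 1.

*Table 1.* Values of $f$ at the nonzero basic points.

| $w$ | $(1,0)$ | $(0,\pm1/2)$ | $(1,\pm1/8)$ | $(4/3,0)$ |
|---|---|---|---|---|
| $f(w)$ | $16$ | $16.5$ | $17.875$ | $19$ |

Thus (6) holds with $B$ equal to the first copy of $I$. Since $H^TH=\operatorname{diag}(9/8,\,8)$, we may take $\sigma=1$. Then (3) holds, and $x_c$ is recovered. For $h=(0,1)^T$, however, the left side of (4) is 16 and the right side is 15.

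Indeed, if the errors in the four rows $(3/4,-2)$ are changed to $-1$, then $f(0,1/2)=8.5<9=f(0)$, and recovery fails. Theorem 2.1 therefore depends, through (6), on the signs of the errors, which (4) does not take into account.
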